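# A Short Proof for Learning from Evil Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel and Shamir (2009) protect a support vector machine from malicious teachers by capping the average dual variable of each teacher. Their main theorem bounds the suboptimality of the resulting classifier on the honestly labeled examples. We give a shorter proof, with the same hypothesis and the same constants: add up the caps of the malicious teachers, and substitute the sum into the SVM Lagrangian. We also reprove the accompanying high-probability statement, closing a gap in its original proof.

## 1. Introduction

Large training sets are often labeled by many people, and the learner seldom knows which of them to trust. On a crowdsourcing platform, for instance, careful workers are mixed with careless or hostile ones. If each example is labeled only once, the workers cannot be checked against each other on common examples.

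Dekel and Shamir (2009) proposed a support vector machine (SVM) for this situation. It adds one constraint per teacher to the SVM dual, so that no teacher's examples carry much more than the average weight. We call these constraints *caps*. Their main result, Theorem 2 of their paper, compares this algorithm with an SVM trained on the good teachers' examples alone. They prove it by passing to a primal problem with one auxiliary variable per teacher, constructing values for these variables, and estimating the parts of the resulting objective.

We know of no other proof of that theorem. Later work on untrusted sources, such as Konstantinov and Lampert (2019) and Konstantinov et al. (2020), analyzes different algorithms. Controlling corrupted examples through their weights is a familiar idea in robust learning (Awasthi et al., 2017; Talwar, 2020), and Steinhardt et al. (2016) use Lagrangian duality to bound the influence of adversarial raters.

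In this paper, we work with the caps themselves. Summed over the evil teachers, they say that weight on evil examples must be matched by weight on good examples. One substitution of this linear inequality proves the theorem, and no auxiliary point has to be constructed. For the high-probability form of the guarantee, the primal problem can be dispensed with altogether.

## 2. Setting and Notation

Fix examples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$ with $\|\mathbf x_i\|\le R$, indexed by $S=\{1,\dots,m\}$. The index set is partitioned into nonempty sets $S_1,\dots,S_k$, one per teacher, and $t(i)$ is the teacher of example $i$. The teachers are divided into a good set $T^g\neq\emptyset$ and an evil set $T^e$, whose examples form $S^g$ and $S^e$. We abbreviate

$$g=|S^g|,\qquad e=|S^e|,\qquad Q=\sum_{t\in T^e}\sqrt{|S_t|},$$

so that $m=g+e$. Let $[z]_+=\max\{z,0\}$ and $\ell_i(\mathbf w)=1-y_i\langle\mathbf x_i,\mathbf w\rangle$. For $\alpha\in\mathbb R^m$ and $I\subseteq S$, write $\alpha(I)=\sum_{i\in I}\alpha_i$.

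Fix parameters $\lambda,\epsilon>0$. A classifier is judged by the SVM objective on the good examples, with regularization parameter $m\lambda/g$. This objective is

$$F(\mathbf w)=\frac mg\,f(\mathbf w),\qquad\text{where}\quad f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i\in S^g}[\ell_i(\mathbf w)]_+ . \tag{1}$$

Dekel and Shamir denote it by $F(\mathbf w|S^g,\frac{m}{|S^g|}\lambda)$.

## 3. Capping the Teachers

This section recalls the algorithm of Dekel and Shamir in its two forms. The ordinary SVM has Lagrangian and dual objective

$$L(\mathbf w,\alpha)=\frac\lambda2\|\mathbf w\|^2+\sum_{i\in S}\alpha_i\ell_i(\mathbf w),\qquad D(\alpha)=\min_{\mathbf w}L(\mathbf w,\alpha). \tag{2}$$

The minimum is attained only at $\mathbf w(\alpha)=\lambda^{-1}\sum_i\alpha_iy_i\mathbf x_i$. The algorithm finds a maximizer $\hat\alpha$ of $D$ over the box $[0,1/m]^m$, subject to the caps

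$$m\,\alpha(S_t)\le|S_t|\,\alpha(S)+\epsilon\sqrt{|S_t|}\qquad(t=1,\dots,k), \tag{3}$$

and outputs $\mathbf w(\hat\alpha)$. In primal form, it finds a minimizer $(\hat{\mathbf w},\hat\nu)$ over $\mathbb R^n\times\mathbb R^k_+$ of

$$G(\mathbf w,\nu)=\frac\lambda2\|\mathbf w\|^2+\sum_t\frac{\epsilon\nu_t}{\sqrt{|S_t|}}+\frac1m\sum_{i\in S}\Big[\ell_i(\mathbf w)+\sum_u\nu_u-\frac{m\nu_{t(i)}}{|S_{t(i)}|}\Big]_+ . \tag{4}$$

Dekel and Shamir obtain (4) by dualizing the capped problem, so the two forms have the same value:

$$G(\hat{\mathbf w},\hat\nu)=D(\hat\alpha). \tag{5}$$

For completeness, we give this routine conversion, which they omit. It does not involve the distinction between good and evil teachers. Let $c_t(\alpha)=\alpha(S)+\epsilon/\sqrt{|S_t|}-m\alpha(S_t)/|S_t|$, so that (3) reads $c_t(\alpha)\ge0$. Since $[z]_+/m=\max_{0\le a\le1/m}az$, we have

$$G(\mathbf w,\nu)=\max_{\alpha\in[0,1/m]^m}\Big(L(\mathbf w,\alpha)+\sum_t\nu_tc_t(\alpha)\Big). \tag{6}$$

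For a continuous convex-concave function on a product of convex sets, one of them compact, the inf-sup equals the sup-inf (Sion, 1958). The infimum of the bracket over $(\mathbf w,\nu)$ is $D(\alpha)$ if $\alpha$ obeys the caps and $-\infty$ otherwise, which gives (5). The outputs also agree: (5) and (6) give $D(\hat\alpha)\ge L(\hat{\mathbf w},\hat\alpha)$, so $\hat{\mathbf w}=\mathbf w(\hat\alpha)$.

## 4. Theoretical Analysis

We first state and discuss the results, and then prove them. Let $\mathbf w^\star$ minimize $F$, and put

$$B=1+R\|\mathbf w^\star\|,\qquad\delta=\frac egB,\qquad V=\{i\in S^g:\ y_i\langle\mathbf x_i,\mathbf w^\star\rangle\le1+\delta\}.$$

**Theorem 1** (Dekel & Shamir, 2009, Theorem 2). *Let $(\hat{\mathbf w},\hat\nu)$ minimize $G$, and suppose that $\hat\nu_t\le\frac{|S_t|}m\sum_u\hat\nu_u$ for every $t\in T^g$. Then*

$$F(\hat{\mathbf w})-F(\mathbf w^\star)\le\frac{\delta|V|}g+\frac{\epsilon mBQ}{g^2}. \tag{7}$$

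For $e>0$, the right-hand side is exactly the original expression,

$$\frac{|S^e|}{|S^g|}\big(1+R\|\mathbf w^\star\|\big)\left(\frac{|V|}{|S^g|}+\frac{\epsilon m}{|S^g|}\cdot\frac{\sum_{t\in T^e}\sqrt{|S_t|}}{|S^e|}\right).$$

The caps explain the shape of this bound. A unit of evil weight adds at most $B$ to $L(\mathbf w^\star,\cdot)$. Apart from the slack $\epsilon$, a unit of good weight permits only $e/g$ units of evil weight, and so a gain of at most $\delta$. Outside $V$, that unit of good weight loses more than $\delta$. Only the examples in $V$ can therefore help the evil teachers.

The hypothesis of the theorem is likely to hold when examples are assigned at random. In the model of Dekel and Shamir, the instances are split uniformly into sets of prescribed sizes, all good teachers draw labels from the same conditional distribution, and the evil teachers see only their own examples. We need one consequence of this model:

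> **(U)** Given the labeled examples and the sets $S_t$ for $t\in T^e$, the partition of $S^g$ among the good teachers is uniform among those with the prescribed sizes.

**Proposition 1** (Dekel & Shamir, 2009, Proposition 1). *Assume (U), and suppose that $\gamma_t=\epsilon/\sqrt{|S_t|}-e/m$ is positive for every $t\in T^g$. With probability at least $1-\sum_{t\in T^g}\exp(-2|S_t|\gamma_t^2)$, every minimizer of $G$ has $\hat\nu_t=0$ for all $t\in T^g$.*

The original proof of the proposition treats $\hat\alpha$ as fixed before $S^g$ is divided among the good teachers. However, the good teachers' caps depend on that division, so $\hat\alpha$ may depend on it too. We instead solve the problem without those caps and then check that the solution obeys them strictly. This device is familiar from the analysis of the Lasso (Wainwright, 2009). The proposition is not used in the proof of Theorem 1.

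**Proof of Theorem 1.** Add the caps (3) over $t\in T^e$ and subtract $e\,\hat\alpha(S^e)$ from both sides:

$$g\,\hat\alpha(S^e)\le e\,\hat\alpha(S^g)+\epsilon Q. \tag{8}$$

Write $\ell_i=\ell_i(\mathbf w^\star)$, so that $\ell_i\le B$ by Cauchy–Schwarz. Then

$$
\begin{aligned}
D(\hat\alpha)\le L(\mathbf w^\star,\hat\alpha)
&\le\frac\lambda2\|\mathbf w^\star\|^2+\sum_{i\in S^g}\hat\alpha_i\ell_i+B\,\hat\alpha(S^e)\\
&\le\frac\lambda2\|\mathbf w^\star\|^2+\sum_{i\in S^g}\hat\alpha_i(\ell_i+\delta)+\frac{\epsilon BQ}g\\
&\le f(\mathbf w^\star)+\frac{\delta|V|}m+\frac{\epsilon BQ}g .
\end{aligned}\tag{9}
$$

The second line is (8). The third holds because $\hat\alpha_i(\ell_i+\delta)$ is at most $([\ell_i]_++\delta)/m$ on $V$ and at most $0$ on $S^g\setminus V$.

By hypothesis, the quantity added to $\ell_i(\hat{\mathbf w})$ in (4) is nonnegative for every good $i$. Hence $f(\hat{\mathbf w})\le G(\hat{\mathbf w},\hat\nu)=D(\hat\alpha)$. Combine this with (9) and multiply by $m/g$. ∎

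**Relation to the original proof.** The inequality $f(\hat{\mathbf w})\le G(\hat{\mathbf w},\hat\nu)$ and the count of $V$ are due to Dekel and Shamir. What we replace is the main part of their proof, their Eqs. (8)–(13). There they choose $\nu_t=B|S_t|/g$ for evil teachers and $\nu_t=0$ for good ones, and compute the margin shifts that this choice induces. They then show that the shifted evil losses vanish, bound the shifted good losses, and evaluate the penalty term. Here the linear inequality (8) does that work, and $\delta$ and the $\epsilon$-term appear as its coefficients, scaled by $B/g$.

The two arguments are dual to each other: their $\nu_t$ are the multipliers with which (9) uses the inequalities $c_t\ge0$. Their proof needs no duality once $G$ has been derived, whereas ours reuses the identity (5) from that derivation. We need (5) only because the theorem is stated in terms of $G$, as Section 5 shows.

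**Proof of Proposition 1.** Condition as in (U). Let $A$ be the set of vectors in $[0,1/m]^m$ that obey the evil teachers' caps, and let $\tilde\alpha$ be the maximizer of $D$ on $A$ of least norm. It does not depend on the partition of $S^g$.

The numbers $m\tilde\alpha_i$, $i\in S^g$, lie in $[0,1]$. If $\mu$ is their mean, then $\tilde\alpha(S)\ge g\mu/m\ge\mu-e/m$. For a good teacher $t$, the event $c_t(\tilde\alpha)\le0$ therefore implies

$$\frac1{|S_t|}\sum_{i\in S_t}m\tilde\alpha_i\ge\mu+\gamma_t .$$

The mean of $s$ numbers drawn without replacement from a population in $[0,1]$ exceeds the population mean by at least $\gamma>0$ with probability at most $\exp(-2s\gamma^2)$ (Hoeffding, 1963; see Bardenet & Maillard, 2015, Proposition 1.2). By a union bound, with the stated probability,

$$c_t(\tilde\alpha)>0\quad\text{for all }t\in T^g. \tag{10}$$

On this event $\tilde\alpha$ obeys all the caps, so $D(\tilde\alpha)=D(\hat\alpha)$. By (5) and (6),

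$$D(\tilde\alpha)=G(\hat{\mathbf w},\hat\nu)\ge D(\tilde\alpha)+\sum_t\hat\nu_tc_t(\tilde\alpha).$$

Every term of the sum is nonnegative, so every term vanishes. By (10), $\hat\nu_t=0$ for all good $t$. ∎

## 5. Doing Without the Primal

Together, Theorem 1 and Proposition 1 say that the output $\hat{\mathbf w}=\mathbf w(\hat\alpha)$ satisfies (7) with high probability. This conclusion can be reached without $G$, the variables $\nu$, or any duality theorem. None of them was used to derive (9) or to bound the probability of (10). It remains to show directly that (10) implies $f(\hat{\mathbf w})\le D(\hat\alpha)$.

Under (10) we have $D(\hat\alpha)=D(\tilde\alpha)$, so $\hat\alpha$ maximizes $D$ on the convex set $A$. Let $\beta_i=1/m$ if $i\in S^g$ and $\ell_i(\hat{\mathbf w})>0$, and let $\beta_i=0$ otherwise. Then $\beta\in A$, since it puts no weight on evil examples. The function $D(\alpha)=\alpha(S)-\frac\lambda2\|\mathbf w(\alpha)\|^2$ has partial derivatives $\ell_i(\hat{\mathbf w})$ at $\hat\alpha$, and its derivative there in the direction $\beta-\hat\alpha$ is at most zero. Therefore

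$$f(\hat{\mathbf w})=L(\hat{\mathbf w},\beta)\le L(\hat{\mathbf w},\hat\alpha)=D(\hat\alpha),$$

and (9) gives (7).
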